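\documentclass[11pt]{amsart}
\usepackage{enumerate,amssymb,amsmath,hyperref}
\allowdisplaybreaks
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}
\def\tO{\widetilde O}
\def\D{{\bf D}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\U{{\bf U}}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}

\title[Pivotal estimation in nearly linear time]{Pivotal Estimation in High-dimensional Regression in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the square-root, least absolute deviation, quantile and rank Lasso can be computed in nearly linear time on every data set with $p\ge n$, provided that the normalization of each regressor may change by a factor close to one. For any penalty level of at least $n^{-1/2}$, a randomized algorithm approximates to accuracy $\delta$ an exact solution with penalty loadings in $[1-\varepsilon,1+\varepsilon]$. It uses $np/\varepsilon^2$ operations up to logarithmic factors, and $\delta$ enters only these factors. The running time involves no condition number, no sparsity and no assumption on the errors. A second algorithm solves the linear program of the Self-Tuned Dantzig estimator, in an approximate sense that preserves its error bounds. Given the tuning constant, it runs in nearly linear time whenever the prediction bound is informative. For symmetric heteroscedastic errors, the usual rates are thus attained in nearly linear time under a sensitivity condition, with no upper bound on restricted eigenvalues.
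\end{abstract}

\maketitle

\section{Introduction}\label{s1}
We observe $n$ independent pairs $(y_i,x_i)\in\R\times\R^p$, which may have different distributions, related by
\begin{equation}\label{model}
y_i=x_i^T\beta^*+u_i,\qquad i=1,\dots,n.
\end{equation}
The vector $\beta^*$ is sparse, and the case of interest is $p\ge n$. An estimator is pivotal if it can be tuned without knowing the scale or the shape of the distribution of the errors. Examples are the square-root Lasso of Belloni, Chernozhukov and Wang (2011), the quantile and least absolute deviation (LAD) Lasso of Belloni and Chernozhukov (2011) and Wang (2013), and the rank Lasso of Wang et al.~(2020).

Gautier and Tsybakov (2013) looked for a pivotal method that is cheap to compute and is valid under a weak condition on the design. Their Self-Tuned Dantzig estimator replaces a conic program by a linear program, and restricted eigenvalues by sensitivities. The natural limit of this line of work is a method that keeps the same guarantees and costs about as much as reading the data.

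Known algorithms reach this limit only in special cases. Greedy and gradient methods do so when the restricted eigenvalues are bounded from above as well as from below; see Needell and Tropp (2009), Agarwal, Negahban and Wainwright (2012a) and Xiao and Zhang (2013). An upper bound is statistically unnecessary, and it fails already for equicorrelated regressors. Kelner et al.~(2023) obtain nearly linear time when an unknown subset of the rows is bounded and has the restricted isometry property. Multistage stochastic approximation (Agarwal, Negahban and Wainwright (2012b), Juditsky, Kulunchakov and Tsyntseus (2023)) is analyzed for i.i.d.\ data and is tuned with the sparsity and the curvature.

For arbitrary designs, the randomized methods of Clarkson, Hazan and Woodruff (2012) and Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski (2013) have a cost that is polynomial in the inverse accuracy, and hence in the signal-to-noise ratio. Interior point methods solve a linear program with $n$ equality constraints and $p$ variables in about $np+n^{5/2}$ operations (van den Brand et al.~(2021)). This is nearly linear for dense matrices with $p\ge n^{3/2}$. When the numbers of constraints and variables are comparable, as they always are in the Self-Tuned Dantzig program, the general bounds that we know of are those of matrix multiplication (Cohen, Lee and Song (2021)).

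In this paper, we remove the conditions on the design from the running time. We use two features of pivotal estimators. First, their penalty level is at least $n^{-1/2}$, however small the noise is. This is the precision to which $n$ randomly drawn rows determine a gradient. Second, the normalization of the regressors is a convention, and the error bounds survive a small change of it. We let the algorithm make such a change.

Theorem~\ref{t1} shows that the resulting problem is solved to high accuracy in about $np$ operations on every input with $p\ge n$, for any convex Lipschitz loss with a fast subgradient. Without the freedom to renormalize, the same problem contains general linear feasibility. Theorem~\ref{t2} treats the Self-Tuned Dantzig program itself, with a weaker notion of approximate solution. Its cost is linear in the tuning constant, whereas the generic sampling bound for matrix games is quadratic. Both running times improve when the rows of the design are sparse. Theorem~\ref{t3} gives error bounds for the computed estimators in terms of sensitivities. For the LAD estimator we need the fact, proved in Section~\ref{s4}, that the $\ell_1$ sensitivity and the compatibility constant are equivalent up to a change of the cone.

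The algorithms build on two known ideas. The sampling scheme of Lemma~\ref{rough} is adapted from Grigoriadis and Khachiyan (1995) and Clarkson, Hazan and Woodruff (2012), with sparse updates in the spirit of Carmon et al.~(2020). The outer loop is a constructive form of the variational principle of Ekeland (1974). It is an $\ell_1$ analog of the recursive regularization of Allen-Zhu (2018); see also Davis and Drusvyatskiy (2018) and Foster et al.~(2019). To our knowledge, the consequences for regression and the argument for the Dantzig program are new.

\section{Notation}\label{s2}
Let $\Y$ and $\U$ be the vectors with components $y_i$ and $u_i$, and let $\X$ be the matrix with rows $x_i^T=(x_{1i},\dots,x_{pi})$. We write $\nu$ for the largest number of non-zero entries in a row of $\X$. Zero columns are discarded, so that $\nu\le p\le n\nu$. The normalizing matrix $\D$ is diagonal and may depend on $\X$. Its entries $d_{kk}>0$ satisfy
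$$
\frac{d_{kk}^2}{n}\sum_{i=1}^nx_{ki}^2\le1,\qquad k=1,\dots,p.
$$
We work with
$$
A\triangleq \X\D/\sqrt n,\qquad b\triangleq \Y/\sqrt n,\qquad \theta\triangleq\D^{-1}\beta,\qquad \Psi_n\triangleq A^TA .
$$
The $\ell_q$ norm is $|\cdot|_q$. The columns of $A$ have $\ell_2$ norm at most one, so $|A\theta|_2\le|\theta|_1$ and $|A^Tv|_\infty\le|v|_2$. We denote by $B_1$ the unit $\ell_1$ ball of $\R^p$ and by $B_2$ the unit $\ell_2$ ball of $\R^n$. The vector $\Delta_J$ agrees with $\Delta$ on $J\subseteq\{1,\dots,p\}$ and vanishes on the complement $J^c$.

Running time is the number of operations on real numbers. An arithmetic operation, a comparison, a square root, an exponential, a logarithm and a uniform random draw each count as one. The matrix $\X$ is given by the list of its non-zero entries. The symbol $\tO$ hides an absolute constant and a fixed power of the logarithms of $n$, $p$ and of the parameters $1/\varepsilon,1/\delta,1/\alpha,1/\lambda,S$ introduced below. It hides nothing else about the data.

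\section{The Estimators}\label{s3}
We call $L:\R^n\to[0,\infty)$ an {\em admissible loss} if it is convex and $1$-Lipschitz for the $\ell_2$ norm, $L(0)=0$, and its value and a subgradient at any point can be computed in $O(n\log (2n))$ operations. The functions
$$
|v|_2,\qquad n^{-1/2}|v|_1,\qquad n^{-3/2}\sum_{i<j}|v_i-v_j|
$$
are admissible, the last one by sorting. They give the square-root, LAD and rank Lasso. The quantile losses $n^{-1/2}\sum_i\max(qv_i,(q-1)v_i)$, $0<q<1$, are admissible too.

\begin{dfntn}\label{d1}
Let $L$ be admissible and $\lambda>0$. We call $\widetilde\theta$ an {\em $\varepsilon$-renormalized solution} if, for some $w\in[1-\varepsilon,1+\varepsilon]^p$, it is an exact solution of
\begin{equation}\label{Pw}
\min_{\theta\in\R^p}\Big(L(b-A\theta)+\lambda\sum_{k=1}^pw_k|\theta_k|\Big).
\end{equation}
\end{dfntn}

In other words, $\D\widetilde\theta$ is the usual estimator with $d_{kk}$ replaced by $d_{kk}/w_k$. The pivotal choices of $\lambda$ are of order $\sqrt{(\log p)/n}$.

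The Self-Tuned Dantzig estimator minimizes $|\theta|_1+c\sigma$ subject to $\omega(\theta)\le r\sigma$, where $c,r>0$ are tuning constants and
$$
\omega(\theta)\triangleq|A^T(b-A\theta)|_\infty .
$$
After elimination of $\sigma$, it minimizes $|\theta|_1+S\omega(\theta)$ with $S=c/r$.

\begin{dfntn}\label{d2}
We call $\widehat\theta$ an {\em $(\varepsilon,\delta)$-solution} of the Self-Tuned Dantzig program if, for all $\theta\in\R^p$,
\begin{equation}\label{approx}
|\widehat\theta|_1+(1-\varepsilon)S\omega(\widehat\theta)\le|\theta|_1+S\omega(\theta)+\varepsilon|\theta-\widehat\theta|_1+\delta|b|_2 .
\end{equation}
\end{dfntn}

Neither definition tolerates an error $\varepsilon|\widehat\theta|_1$ in the penalty. Such an error comes with a relative approximation of the criterion, and it destroys the rates when the signal is strong.

\section{Sensitivity Characteristics}\label{s4}
For a non-empty set $J$ and $\gamma>0$, let $C_J^{(\gamma)}\triangleq\{\Delta:|\Delta_{J^c}|_1\le(1+\gamma)|\Delta_J|_1\}$. The sensitivities of Gautier and Tsybakov (2011, 2013) that we use are
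$$
\kappa_{q,J}^{(\gamma)}\triangleq\inf_{\Delta\in C_J^{(\gamma)}:\,|\Delta|_q=1}|\Psi_n\Delta|_\infty,\qquad
\kappa_{1,J,J}^{(\gamma)}\triangleq\inf_{\Delta\in C_J^{(\gamma)}:\,|\Delta_J|_1=1}|\Psi_n\Delta|_\infty .
$$
They satisfy $\kappa_{q,J}^{(\gamma)}\ge\kappa_{1,J}^{(\gamma)}\ge\kappa_{1,J,J}^{(\gamma)}/(2+\gamma)$. We also set
$$
\phi_J^{(\gamma)}\triangleq\inf_{\Delta\in C_J^{(\gamma)}:\,|\Delta_J|_1=1}\Delta^T\Psi_n\Delta ,
$$
so that $|J|\phi_J^{(\gamma)}$ is the squared compatibility constant. The second inequality below is in Gautier and Tsybakov (2013), and the first one is its converse. Optimality conditions for the compatibility constant were used in a related way by van de Geer (2018).

\begin{prpstn}\label{p1}
For $0<\gamma<\gamma'$,
$$
\Big(\frac{\gamma'-\gamma}{1+\gamma'}\Big)^2\kappa_{1,J,J}^{(\gamma')}\le\phi_J^{(\gamma)}\le(2+\gamma)\kappa_{1,J,J}^{(\gamma)}.
$$
\end{prpstn}

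\noindent{\bf Proof.} The second inequality follows from $\Delta^T\Psi_n\Delta\le|\Delta|_1|\Psi_n\Delta|_\infty$.

For the first, take $\Delta^0\in C_J^{(\gamma)}$ with $|\Delta^0_J|_1=1$. Put $t=(\gamma'-\gamma)/(1+\gamma')$ and
$$
g(\Delta)=\sum_{k\in J}{\rm sign}(\Delta^0_k)\Delta_k-\frac{|\Delta_{J^c}|_1}{1+\gamma'}.
$$
This function is concave and positively homogeneous, and $g(\Delta^0)\ge t$. The image of the polyhedron $\{g\ge t\}$ under $A$ is closed, so $|A\Delta|_2^2$ attains its minimum on this polyhedron at some $\Delta^1$.

Since $g(2\Delta^0)>t$, the Karush--Kuhn--Tucker conditions apply. They give $\Psi_n\Delta^1=\zeta\xi$, where $\zeta\ge0$ and $\xi$ is a supergradient of $g$ at $\Delta^1$. We have $|\xi|_\infty\le1$ and $\xi^T\Delta^1=g(\Delta^1)\ge t$. Hence
$$
t\,|\Psi_n\Delta^1|_\infty\le t\zeta\le|A\Delta^1|_2^2\le|A\Delta^0|_2^2 .
$$
Moreover, $g(\Delta^1)\ge t$ implies $\Delta^1\in C_J^{(\gamma')}$ and $|\Delta^1_J|_1\ge t$. Therefore $t^2\kappa_{1,J,J}^{(\gamma')}\le|A\Delta^0|_2^2$. \hfill$\square$

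\section{Bounds on the running time}\label{s5}
In this section $\X$ and $\Y$ are arbitrary, and the model \eqref{model} is not used. Probabilities refer to the random draws of the algorithms. If $b=0$, both algorithms return zero, so we assume $b\ne0$ in the proofs.

\begin{thrm}\label{t1}
Let $L$ be admissible, $\lambda\in(0,1]$ and $\varepsilon,\delta,\alpha\in(0,1/2]$. There is an algorithm that uses
$$
\tO\Big(\frac1{\varepsilon^2}\Big(n\nu+\frac{n+\nu}{\lambda^2}\Big)\Big)
$$
operations and returns $\widehat\theta$ such that, with probability at least $1-\alpha$,
$$
|\widehat\theta-\widetilde\theta|_1\le\delta|b|_2
$$
for some $\varepsilon$-renormalized solution $\widetilde\theta$. In particular, if $p\ge n$ and $\lambda\ge n^{-1/2}$, it uses $\tO(np/\varepsilon^2)$ operations.
\end{thrm}

The proof calls the following low-accuracy solver a logarithmic number of times. The term with coefficient $a$ is needed only for Theorem~\ref{t2}.

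\begin{lmm}\label{rough}
Let $m\ge1$ be an integer, $a\in[0,1]$, $\rho\in(0,2]$ and $h\in\R^p$ with $|h|_\infty\le2/\sqrt m$. Let $P(\Delta)=\sum_kP_k(\Delta_k)$, where each $P_k$ is convex and $(2/\sqrt m)$-Lipschitz. Let $\ell:\R^n\to\R$ be convex and $1$-Lipschitz for the $\ell_2$ norm. Suppose that a value and a subgradient cost $\tO(1)$ operations for each $P_k$ and $\tO(n)$ operations for $\ell$. Set
$$
H(\Delta,v)\triangleq P(\Delta)+\ell(v)+a|h-A^Tv|_\infty+|A\Delta-\rho v|_2 .
$$
For $\eta\in(0,1)$, one can find in $\tO\big(n\nu+(n+\nu+p/m)/\eta^2\big)$ operations a point of $B_1\times B_2$ at which, with probability at least $1-\alpha$, the value of $H$ is at most $\min_{B_1\times B_2}H+\eta$.
\end{lmm}

\noindent{\bf Proof.} The function $H(\Delta,v)$ is the maximum over $(z,y)\in B_1\times B_2$ of
$$
\Phi(\Delta,v;z,y)=P(\Delta)+\ell(v)+a\,z^T(h-A^Tv)+y^T(A\Delta-\rho v).
$$
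We update the four variables simultaneously for $T$ rounds. Their loss vectors at the current point are
\begin{align*}
g^\Delta&=P'(\Delta)+A^Ty,& g^v&=\ell'(v)-aAz-\rho y,\\
g^z&=a(A^Tv-h),& g^y&=\rho v-A\Delta,
\end{align*}
where primes denote subgradients. For a variable with iterates $x_t$ and loss vectors $g_t$, the regret is the maximum of $\sum_{t\le T}g_t^T(x_t-x)$ over $x$ in its ball. By convexity and concavity, the sum $\mathcal R$ of the four regrets is at least
$$
\sum_{t\le T}\big[\Phi(\Delta_t,v_t;z,y)-\Phi(\Delta,v;z_t,y_t)\big]
$$
for all feasible $\Delta,v,z,y$. The averages $\bar\Delta,\bar v$ of the iterates therefore satisfy
\begin{equation}\label{gap}
H(\bar\Delta,\bar v)-\min_{B_1\times B_2}H\le\mathcal R/T .
\end{equation}

{\em Estimates of the loss vectors.} Each of $\Delta$ and $z$ is kept as the mean of a probability distribution on the $2p$ vertices of $B_1$. We use three conditionally unbiased estimates, with fresh draws in each round.
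\begin{enumerate}[(a)]
\item For $A\Delta$, draw a vertex $e$ from the distribution and return $Ae$. Its $\ell_2$ norm is at most $1$. Do the same for $Az$.
\item For $A^Ty$, draw $i$ with probability $y_i^2/|y|_2^2$ and return the $i$th row of $A$ multiplied by $|y|_2^2/y_i$. Return $0$ if $y=0$. The estimate has at most $\nu$ non-zero coordinates, and its $k$th coordinate has second moment at most $|y|_2^2\sum_iA_{ik}^2\le1$. Do the same for $A^Tv$.
\item For $P'(\Delta)$ and $h$, fix a partition of $\{1,\dots,p\}$ into $m$ possibly empty blocks of size at most $\lceil p/m\rceil$. Draw a block uniformly and return $m$ times the restriction of the vector to it. Each coordinate has second moment at most $4$.
\end{enumerate}
This gives unbiased estimates $\widehat g_t$ of the four loss vectors. For $v$ and $y$ we have $|\widehat g_t|_2\le4$. For $\Delta$ and $z$, each coordinate of $\widehat g_t$ has conditional second moment at most $9$.

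{\em The variables $v$ and $y$.} We start at zero and make projected gradient steps of size $1/(4\sqrt T)$ along $-\widehat g_t$. Expanding $|x_{t+1}-x|_2^2$ and summing gives $\sum_t\widehat g_t^{\,T}(x_t-x)\le4\sqrt T$ for all $x\in B_2$. The vectors $g_t-\widehat g_t$ are martingale differences. Hence the expected regret is at most $4\sqrt T+\E|\sum_t(g_t-\widehat g_t)|_2\le8\sqrt T$.

{\em The variables $\Delta$ and $z$.} Let $\vartheta=\sqrt{\log(2p)/(18T)}$. For a vertex $e$, put $f_t(e)=g_t^Te$, and let $\bar f_t(e)$ be $\widehat g_t^{\,T}e$ truncated to $[-1/\vartheta,1/\vartheta]$. We start from the uniform distribution $q_1$ and take $q_{t+1}(e)$ proportional to $q_t(e)\exp(-\vartheta\bar f_t(e))$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$, applied to the successive normalizing constants, yields
$$
\sum_t\langle q_t,\bar f_t\rangle-\min_e\sum_t\bar f_t(e)\le\frac{\log(2p)}\vartheta+\vartheta\sum_t\langle q_t,\bar f_t^{\,2}\rangle .
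$$
The last term has expectation at most $9\vartheta T$.

Let $\E_t$ denote expectation given the past. Truncation changes a number $x$ by at most $\vartheta x^2$, so $|\E_t\bar f_t(e)-f_t(e)|\le9\vartheta$. Thus $\E\sum_t\langle q_t,f_t-\bar f_t\rangle\le9\vartheta T$. The same bound on the exponential gives $\E_t\exp\big(\vartheta(\bar f_t(e)-f_t(e))\big)\le\exp(18\vartheta^2)$, whence
$$
\E\max_e\sum_t\big(\bar f_t(e)-f_t(e)\big)\le\frac{\log(2p)}\vartheta+18\vartheta T .
$$
Adding these bounds, the expected regret is at most $2\log(2p)/\vartheta+36\vartheta T\le17\sqrt{T\log(2p)}$.

{\em Accuracy.} We have obtained $\E\mathcal R\le60\sqrt{T\log(2p)}$. Take $T=\lceil120^2\log(2p)/\eta^2\rceil$. By \eqref{gap} and Markov's inequality, a run reaches accuracy $\eta$ with probability at least $1/2$. We make $\lceil\log_2(1/\alpha)\rceil$ independent runs and keep the best one.

{\em Cost.} Initializing a run and evaluating $H$ at its output cost $\tO(n\nu)$. Store the unnormalized weights of the vertices at the leaves of a binary tree of partial sums. Reading a coordinate of $\Delta_t$, drawing a vertex and changing a weight then cost $\tO(1)$ each. A round changes $O(\nu+p/m)$ weights and spends $\tO(n)$ operations on $v$ and $y$. To obtain $\bar\Delta$, keep the running sums of $1/W_t$, where $W_t$ is the total weight. The sum of $q_t(e)$ over a period in which the weight of $e$ is constant is that weight times a difference of two running sums. So it needs updating only when the weight changes, and once at the end. \hfill$\square$\medskip

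\noindent{\bf Proof of Theorem~\ref{t1}.} Set
$$
K=\Big\lceil\log_2\frac2{\varepsilon\lambda\delta}\Big\rceil,\qquad\mu=\frac{\varepsilon\lambda}{2K},\qquad G_j=2^{-j}|b|_2 .
$$
Starting from $\theta^0=0$ and $F_0(\theta)=L(b-A\theta)+\lambda|\theta|_1$, we construct points $\theta^j$ and functions
\begin{equation}\label{rec}
F_{j+1}(\theta)=F_j(\theta)+\mu|\theta-\theta^j|_1
\end{equation}
such that
\begin{equation}\label{inv}
F_j(\theta^j)\le\min F_j+G_j .
\end{equation}
All these functions are continuous and coercive, so the minima exist. For $j=0$, \eqref{inv} holds because $F_0\ge0$ and $L(b)\le|b|_2$.

Assume \eqref{inv} for some $j<K$, and let $\theta'$ minimize $F_{j+1}$. Then
$$
F_j(\theta')+\mu|\theta'-\theta^j|_1\le F_j(\theta^j)\le F_j(\theta')+G_j,
$$
and therefore
\begin{equation}\label{loc}
|\theta'-\theta^j|_1\le R\triangleq G_j/\mu .
\end{equation}
This localization replaces any curvature assumption. We apply Lemma~\ref{rough} with $a=0$, $h=0$, $\rho=1$, $m=\lfloor\lambda^{-2}\rfloor$, $\eta=\mu/2$, failure probability $\alpha/K$, and
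\begin{align*}
\ell(v)&=\frac1RL(b-A\theta^j-Rv),\\
P(\Delta)&=\frac1R\Big(\lambda|\theta^j+R\Delta|_1+\mu\sum_{l=0}^j|\theta^j+R\Delta-\theta^l|_1\Big).
\end{align*}
Each $P_k$ is a sum of at most $K+1$ terms, and its Lipschitz constant is at most $\lambda+K\mu\le2\lambda\le2/\sqrt m$.

Since $L$ is $1$-Lipschitz, $F_{j+1}(\theta^j+R\Delta)\le RH(\Delta,v)$. Equality holds at $v=A\Delta$, which lies in $B_2$ when $\Delta\in B_1$. Together with \eqref{loc}, this gives $R\min_{B_1\times B_2}H=\min F_{j+1}$. Let $(\bar\Delta,\bar v)$ be the output and put $\theta^{j+1}=\theta^j+R\bar\Delta$. If the call succeeds, \eqref{inv} holds for $j+1$, because $R\eta=G_{j+1}$.

The algorithm returns $\widehat\theta=\theta^K$. All $K$ calls succeed with probability at least $1-\alpha$. Their total cost is as stated, since $p/m\le2\lambda^2n\nu$. The function $F_K-F_0$ is $(\varepsilon\lambda/2)$-Lipschitz for the $\ell_1$ norm, so \eqref{inv} implies
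\begin{equation}\label{eke}
F_0(\widehat\theta)\le F_0(\theta)+\frac{\varepsilon\lambda}2|\theta-\widehat\theta|_1+G_K\qquad\text{for all }\theta .
\end{equation}
Let $\widetilde\theta$ minimize $F_0(\theta)+\varepsilon\lambda|\theta-\widehat\theta|_1$. Then $F_0(\widetilde\theta)+\varepsilon\lambda|\widetilde\theta-\widehat\theta|_1\le F_0(\widehat\theta)$. Combining this with \eqref{eke}, we get
$$
|\widetilde\theta-\widehat\theta|_1\le\frac{2G_K}{\varepsilon\lambda}\le\delta|b|_2 .
$$

It remains to find the loadings. By optimality of $\widetilde\theta$, there are subgradients $g$ of $L$ at $b-A\widetilde\theta$ and $\xi$ of $|\cdot|_1$ at $\widetilde\theta$ with $|A^Tg-\lambda\xi|_\infty\le\varepsilon\lambda$. If $\widetilde\theta_k\ne0$, then $(A^Tg)_k=\lambda w_k\,{\rm sign}(\widetilde\theta_k)$ for some $w_k\in[1-\varepsilon,1+\varepsilon]$. If $\widetilde\theta_k=0$, then $|(A^Tg)_k|\le\lambda w_k$ with $w_k=1+\varepsilon$. These are the optimality conditions of \eqref{Pw}. \hfill$\square$\medskip

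\begin{thrm}\label{t2}
Let $S\ge1$ and $\varepsilon,\delta,\alpha\in(0,1/2]$. There is an algorithm that uses
$$
\tO\Big(\frac{n\nu+(n+\nu)S}{\varepsilon^4}\Big)
$$
operations and returns, with probability at least $1-\alpha$, an $(\varepsilon,\delta)$-solution of the Self-Tuned Dantzig program. In particular, if $S\le\min(n,p)$, it uses $\tO(np/\varepsilon^4)$ operations.
\end{thrm}

\noindent{\bf Proof.} We use the recursion \eqref{rec}, now with $\theta^0=0$ and
$$
F_0(\theta)=|\theta|_1+S\omega(\theta),\quad K=\lceil\log_2(S/\delta)\rceil,\quad\mu=\varepsilon/K,\quad G_j=2^{-j}S|b|_2 .
$$
Inequality \eqref{inv} holds for $j=0$ since $\omega(0)\le|b|_2$. We stop and return $\theta^j$ as soon as $j=K$ or $G_j\le\varepsilon S\omega(\theta^j)$. In both cases \eqref{inv} implies \eqref{approx}, because $F_j-F_0$ is $\varepsilon$-Lipschitz for the $\ell_1$ norm and $G_K\le\delta|b|_2$.

Suppose that \eqref{inv} holds and that we have not stopped. Let $R=G_j/\mu$ and $h^0=A^T(b-A\theta^j)/R$. Since $\varepsilon S\omega(\theta^j)<\mu R$, we have $S|h^0|_\infty\le1$. Write
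$$
f(\Delta)\triangleq\frac1RF_{j+1}(\theta^j+R\Delta)=\pi(\Delta)+S|h^0-\Psi_n\Delta|_\infty .
$$
Here $\pi$ is a sum of convex $2$-Lipschitz functions of the individual coordinates. To obtain \eqref{inv} for $j+1$, we must minimize $f$ to accuracy $\mu/2$. We do this in three steps.

{\em Step 1: the fitted values move little.} By \eqref{loc}, $f$ has a minimizer $\Delta'\in B_1$. From $f(\Delta')\le f(0)$ we get $S|h^0-\Psi_n\Delta'|_\infty\le3$, so that $|\Psi_n\Delta'|_\infty\le4/S$. Since $\Psi_n=A^TA$,
$$
|A\Delta'|_2^2\le|\Delta'|_1|\Psi_n\Delta'|_\infty\le4/S .
$$
Thus $A\Delta'\in\rho B_2$ with $\rho=2/\sqrt S$.

{\em Step 2: a relaxed problem.} Let $M=128\sqrt S/\mu$ and
$$
\widetilde H(\Delta,v)=\pi(\Delta)+S|h^0-\rho A^Tv|_\infty+M|A\Delta-\rho v|_2 .
$$
By Step 1, $\min_{B_1\times B_2}\widetilde H\le\min f$. The function $\widetilde H/M$ satisfies the assumptions of Lemma~\ref{rough} with
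$$
P=\pi/M,\qquad\ell=0,\qquad a=S\rho/M=\mu/64,\qquad h=h^0/\rho,\qquad m=\lfloor S\rfloor .
$$
Taking $\eta=\mu/(4M)$, we obtain $(\bar\Delta,\bar v)$ with $\widetilde H(\bar\Delta,\bar v)\le\min f+\mu/4$. Put $e=\rho\bar v-A\bar\Delta$. As $\min f\le\pi(0)+1$ and $\pi(\bar\Delta)\ge\pi(0)-2$, we have
$$
|e|_2\le\frac4M=\frac\mu{32\sqrt S}.
$$

{\em Step 3: correction.} We look for $\Delta''$ such that
\begin{equation}\label{corr}
|\Delta''|_1\le\frac\mu{16},\qquad|A^T(e-A\Delta'')|_\infty\le\frac\mu{8S}.
\end{equation}
If $S\le16$, we can take $\Delta''=0$. Otherwise, let $\Delta''$ be the output of Theorem~\ref{t1} for the response $e$ in place of $b$, the loss $|\cdot|_2$, and the values $2/\sqrt S$, $1/2$, $1/\sqrt S$ of its parameters $\lambda,\varepsilon,\delta$. Let $\widetilde\theta$ be the corresponding renormalized solution. Comparing its criterion with that of zero gives
$$
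|e-A\widetilde\theta|_2+\frac{|\widetilde\theta|_1}{\sqrt S}\le|e|_2,
$$
so $|\widetilde\theta|_1\le\mu/32$. Its optimality conditions give
$$
|A^T(e-A\widetilde\theta)|_\infty\le\frac3{\sqrt S}|e-A\widetilde\theta|_2\le\frac{3\mu}{32S}.
$$
Finally, $|\Delta''-\widetilde\theta|_1\le\mu/(32S)$, and \eqref{corr} follows.

Now $h^0-\Psi_n(\bar\Delta+\Delta'')=h^0-\rho A^T\bar v+A^T(e-A\Delta'')$. By \eqref{corr},
$$
f(\bar\Delta+\Delta'')\le\widetilde H(\bar\Delta,\bar v)+\frac\mu8+\frac\mu8\le\min f+\frac\mu2 .
$$
Hence $\theta^{j+1}=\theta^j+R(\bar\Delta+\Delta'')$ satisfies \eqref{inv}.

We give failure probability $\alpha/(2K)$ to each of the at most $2K$ calls. In Step 2, $\eta^{-2}=O(SK^4/\varepsilon^4)$ and $p/m\le2n\nu/S$. Step 3 costs $\tO(n\nu+(n+\nu)S)$. This proves the bound on the running time. \hfill$\square$\medskip

{\it Discussion of Theorems~\ref{t1} and~\ref{t2}.}
\begin{enumerate}
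\item Removing the renormalization would require a nearly linear time algorithm for linear feasibility. Take points $q_0,\dots,q_p$ in the unit ball of $\R^{n-1}$. Let $A$ have columns $(1,q_k)/\sqrt2$, $k\ge1$, and let $b=(1,q_0)/\sqrt2$. For $\lambda<1/\sqrt2$, the criterion of the square-root Lasso is at least
$$
\lambda+(1-\sqrt2\lambda)|b-A\theta|_2+\lambda\sum_k(|\theta_k|-\theta_k).
$$
If $q_0$ is in the convex hull of the other points, the minimizers are therefore exactly its representations as a convex combination.
\item The stochastic rounds in Theorem~\ref{t2} draw only $\tO(S/\varepsilon^4)$ rows and columns of the design. The rest of the work is a polylogarithmic number of passes over the data and over the $p$ coordinates. Treating the program as a general matrix game would take of order $S^2$ rounds. The gain comes from Step 1, where we use that $\Psi_n$ is a Gram matrix.
\item For sparse designs, the bound of Theorem~\ref{t1} at a pivotal level is $\tO((n\nu+n^2)/\varepsilon^2)$. It is nearly linear in the number of non-zero entries when $\nu\ge n$ and the rows have comparable supports. We do not prove this for all sparsity patterns.
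\item The constants and the powers of the logarithms are large, and we have not optimized them. The theorems concern the order of growth of the cost. We make no claim about speed at practical sample sizes.
\end{enumerate}

\section{Bounds on the estimation and prediction errors}\label{s6}
We return to the model \eqref{model} with $\beta^*\ne0$. Let $J$ be the support of $\beta^*$ and $\theta^*=\D^{-1}\beta^*$. For an output $\widehat\theta$, the estimator is $\widehat\beta=\D\widehat\theta$, and we write $\Delta\triangleq\D^{-1}(\widehat\beta-\beta^*)$. Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, and set
$$
r=\sqrt{\frac{2\log(4p/\alpha)}n},\qquad\varepsilon=\frac\gamma{4+2\gamma},\qquad\lambda=\frac r\varepsilon .
$$
The algorithms are run with these values and with failure probability $\alpha/4$. The bounds involve the quantities
$$
\widehat Q\triangleq\max_{k}\frac{d_{kk}^2}n\sum_{i=1}^nx_{ki}^2u_i^2,\qquad\sigma_n^2\triangleq\frac1n\sum_{i=1}^nu_i^2,
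$$
which the algorithms do not use.

\begin{thrm}\label{t3}
Each of the following statements holds with probability at least $1-\alpha$, under the assumptions given in it.
\begin{enumerate}[(i)]
\item {\em (Self-Tuned Dantzig.)} Assume that all $x_{ki}u_i$ are symmetric. Let $\widehat\theta$ be given by Theorem~\ref{t2}, where $S\ge1$ may depend on the data. If $S\kappa_{1,J,J}^{(\gamma)}\ge1+\gamma$, then
$$
|\Delta|_1\le\mathcal B\triangleq\frac{15}\gamma\Big(Sr\sqrt{\widehat Q}+\delta|b|_2\Big),\qquad\Delta^T\Psi_n\Delta\le\frac{\mathcal B^2}{4S}.
$$
\item {\em (Square-root Lasso.)} Assume that all $x_{ki}u_i$ are symmetric, $d_{kk}|x_{ki}|\le1$ and $\lambda\le1$. Let $\widehat\theta$ be given by Theorem~\ref{t1} with $L=|\cdot|_2$. If $\kappa_{1,J,J}^{(\gamma)}\ge3\lambda^2$, then for all $q\in[1,\infty]$
$$
|\Delta|_q\le\frac{3\lambda\sigma_n}{\kappa_{q,J}^{(\gamma)}}+\delta|b|_2,\qquad
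(\Delta^T\Psi_n\Delta)^{1/2}\le\frac{3\lambda\sigma_n}{(\kappa_{1,J}^{(\gamma)})^{1/2}}+\delta|b|_2 .
$$
\item {\em (LAD Lasso.)} Assume that $d_{kk}|x_{ki}|\le1$ and $\lambda\le1$. Assume also that, for some $\tau>0$, all $i$ and both signs,
$$
\xP(\pm u_i>0\mid\X)=\frac12,\qquad\xP(0<\pm u_i\le t\mid\X)\ge\frac t{4\tau}\quad\text{for }0\le t\le\tau .
$$
Let $\widehat\theta$ be given by Theorem~\ref{t1} with $L=n^{-1/2}|\cdot|_1$, and put $\bar\kappa=\gamma^2\kappa_{1,J,J}^{(2\gamma)}/81$. If $\bar\kappa\ge7\lambda$, then
$$
|\Delta|_1\le\frac{7\tau\lambda}{\bar\kappa}+\delta|b|_2,\qquad
(\Delta^T\Psi_n\Delta)^{1/2}\le\frac{7\tau\lambda}{\sqrt{\bar\kappa}}+\delta|b|_2 .
$$
\end{enumerate}
For $p\ge n$, the running time is $\tO(np/\gamma^2)$ in (ii) and (iii). It is $\tO(np/\gamma^4)$ in (i) if also $S\le n$.
\end{thrm}

\noindent{\bf Proof.} The running times follow from Section~\ref{s5}. We work on the event that the algorithm succeeds. Note that $\varepsilon\le1/6$.

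By the inequality of Efron (1969), independent symmetric variables $\eta_i$ satisfy
$$
\xP\Big(\Big|\sum_i\eta_i\Big|>t\Big(\sum_i\eta_i^2\Big)^{1/2}\Big)\le2\exp(-t^2/2),\qquad t>0.
$$
Take $\eta_i=x_{ki}u_i$ and $t=r\sqrt n$, and sum over $k$. In cases (i) and (ii), the event
$$
\mathcal G=\Big\{\omega(\theta^*)\le r\sqrt{\widehat Q}\Big\}
$$
thus has probability at least $1-\alpha/2$.

{\em Case (i).} Apply \eqref{approx} with $\theta=\theta^*$. We have $|\widehat\theta|_1-|\theta^*|_1\ge|\Delta_{J^c}|_1-|\Delta_J|_1$ and $|\Psi_n\Delta|_\infty\le\omega(\widehat\theta)+\omega(\theta^*)$. Also, $(1+\varepsilon)/(1-\varepsilon)\le1+\gamma/2$. On $\mathcal G$, this gives
$$
|\Delta_{J^c}|_1+S|\Psi_n\Delta|_\infty\le(1+\gamma/2)|\Delta_J|_1+E,\qquad E=\frac{12}5\Big(Sr\sqrt{\widehat Q}+\delta|b|_2\Big).
$$
The left-hand side is at least $(1+\gamma)|\Delta_J|_1$. Indeed, its first term is at least that large if $\Delta\notin C_J^{(\gamma)}$, and its second term is if $\Delta\in C_J^{(\gamma)}$. Hence $|\Delta_J|_1\le2E/\gamma$, and
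$$
|\Delta|_1+S|\Psi_n\Delta|_\infty\le6E/\gamma\le\mathcal B .
$$
Both bounds follow, since $\Delta^T\Psi_n\Delta\le|\Delta|_1|\Psi_n\Delta|_\infty$.

{\em A common step for (ii) and (iii).} Let $\widetilde\theta$ be the renormalized solution of Theorem~\ref{t1} and $\widetilde\Delta=\widetilde\theta-\theta^*$. It is enough to prove the bounds for $\widetilde\Delta$ without the terms $\delta|b|_2$. Put $\Lambda(\Delta)=L(\U/\sqrt n-A\Delta)-L(\U/\sqrt n)$. Suppose that $L$ has a subgradient $g$ at $\U/\sqrt n$ with $|A^Tg|_\infty\le r=\varepsilon\lambda$. Then, whatever the loadings are,
$$
-\varepsilon\lambda|\widetilde\Delta|_1\le\Lambda(\widetilde\Delta)\le(1+\varepsilon)\lambda|\widetilde\Delta_J|_1-(1-\varepsilon)\lambda|\widetilde\Delta_{J^c}|_1 .
$$
Since $(1+2\varepsilon)/(1-2\varepsilon)=1+\gamma$, we obtain
\begin{equation}\label{cone}
\widetilde\Delta\in C_J^{(\gamma)},\qquad\Lambda(\widetilde\Delta)\le(1+\varepsilon)\lambda|\widetilde\Delta_J|_1 .
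\end{equation}

{\em Case (ii).} Here $\widehat Q\le\sigma_n^2$. On $\mathcal G$ we can take $g=\U/|\U|_2$, or $g=0$ if $\U=0$, so \eqref{cone} holds. The optimality conditions of \eqref{Pw}, together with \eqref{cone}, give
$$
\omega(\widetilde\theta)\le(1+\varepsilon)\lambda|b-A\widetilde\theta|_2\le(1+\varepsilon)\lambda\sigma_n+(1+\varepsilon)^2\lambda^2|\widetilde\Delta_J|_1 .
$$
Adding $\omega(\theta^*)\le\varepsilon\lambda\sigma_n$, we get
$$
|\Psi_n\widetilde\Delta|_\infty\le(1+2\varepsilon)\lambda\sigma_n+\frac{(1+\varepsilon)^2\lambda^2}{\kappa_{1,J,J}^{(\gamma)}}|\Psi_n\widetilde\Delta|_\infty .
$$
The last ratio is at most $1/2$, so $|\Psi_n\widetilde\Delta|_\infty\le3\lambda\sigma_n$. The bounds now follow from the definition of the sensitivities.

{\em Case (iii).} We condition on $\X$ and assume $\bar\kappa\ge7\lambda$. Take $g$ with components ${\rm sign}(u_i)/\sqrt n$. By Hoeffding's inequality, $|A^Tg|_\infty\le r$ with probability at least $1-\alpha/2$, and then \eqref{cone} holds. Proposition~\ref{p1} with $\gamma'=2\gamma$ gives
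\begin{equation}\label{curv}
\Delta^T\Psi_n\Delta\ge\bar\kappa|\Delta|_1^2\qquad\text{for all }\Delta\in C_J^{(\gamma)} .
\end{equation}
Let $R=7\tau\lambda/\bar\kappa\le\tau$. For $0\le t\le\tau$,
$$
\E\big(|u_i\mp t|-|u_i|\big)=2\int_0^t\xP(0<\pm u_i\le t')\,dt'\ge\frac{t^2}{4\tau}.
$$
As $|x_i^T\D\Delta|\le|\Delta|_1$, it follows that $\E\Lambda(\Delta)\ge\Delta^T\Psi_n\Delta/(4\tau)$ on $RB_1$.

Let $Z=\sup_{RB_1}(\E\Lambda-\Lambda)$. Symmetrization and contraction give $\E Z\le2R\sqrt{2\log(2p)/n}\le2Rr$. Changing one $u_i$ changes $Z$ by at most $2R/n$. By the bounded differences inequality, $Z\le3Rr$ with probability at least $1-\exp(-nr^2/2)\ge1-\alpha/4$.

Let $\Delta^\circ$ be $\widetilde\Delta$ if $|\widetilde\Delta|_1\le R$, and $R\widetilde\Delta/|\widetilde\Delta|_1$ otherwise. By convexity of $\Lambda$, this vector also satisfies \eqref{cone}. Therefore
$$
(\Delta^\circ)^T\Psi_n\Delta^\circ\le4\tau\big((1+\varepsilon)\lambda+3r\big)R<7\tau\lambda R=\bar\kappa R^2 .
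$$
By \eqref{curv}, $|\Delta^\circ|_1<R$. Hence $\Delta^\circ=\widetilde\Delta$, and both bounds are proved. \hfill$\square$\medskip

{\it Discussion of Theorem~\ref{t3}.}
\begin{enumerate}
\item Gautier and Tsybakov (2013) take $S=(2\gamma+1)/\kappa_{1,0}^{(\gamma)}(s)$, where $\kappa_{1,0}^{(\gamma)}(s)$ is a computable lower bound on $\kappa_{1,J,J}^{(\gamma)}$ for $|J|\le s$. With this choice, on the event $\widehat Q\le Q^*$, part (i) gives their two bounds up to absolute constants and the term in $\delta$. Their prediction bound exceeds $SQ^*r^2$, so it is below $Q^*$ only if $S\le n$. This is the range in which our algorithm is nearly linear. The constant $S$ is an input, and we do not accelerate the computation of $\kappa_{1,0}^{(\gamma)}(s)$.
\item Parts (ii) and (iii) need neither $s$ nor the value of a sensitivity. Suppose that $\gamma$ and $\alpha$ are fixed and that the $\ell_1$ sensitivities are of order $1/s$. Then we obtain the usual rates $s\sqrt{(\log p)/n}$ for estimation and $s(\log p)/n$ for prediction. Part (ii) applies for $s$ up to a constant times $n/\log p$. Part (iii) applies for $s$ up to a constant times $\sqrt{n/\log p}$, and it requires no moments. It covers, for example, Cauchy errors whose scales depend on $x_i$ and are at most $\tau$.
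\item The loadings depend on the errors, so an error bound passes to the algorithm only if its proof is uniform over $w\in[1-\varepsilon,1+\varepsilon]^p$. The proof above checks this for the standard arguments, which are those of Gautier and Tsybakov (2011) in (ii) and of B\"uhlmann and van de Geer (2011, Chapter 6) in (iii).
\item Suppose that $d_{kk}|x_{ki}|\le1$, and that an unknown set of $n_0$ rows has a normalized Gram matrix $\Psi'$ with sensitivity $\kappa_{1,J,J}^{(2\gamma)}$ of order at least $1/s$. Since $\Psi_n\succeq(n_0/n)\Psi'$, Proposition~\ref{p1} shows that the full design has $\kappa_{1,J,J}^{(\gamma)}$ of order at least $n_0/(ns)$. The condition in (ii) then holds once $n_0$ exceeds a constant times $s\log(4p/\alpha)$, whatever the other rows are. For $\U=0$ and $p\ge n$, this gives recovery in nearly linear time in the setting of Kelner et al.~(2023), with bounded entries and with a sensitivity in place of restricted isometry.
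\end{enumerate}

\end{document}
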